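# DISTRIBUTION-FREE CONFIDENCE SEQUENCES FROM EFFICIENT QUANTILE ESTIMATORS

Claude

*Autonomous unpublished manuscript*

## SUMMARY

When a distribution has some structure, such as symmetry, a weighted average of order statistics can estimate a quantile much more precisely than the sample quantile does. The usual reason for giving up this gain is that the sample quantile comes with intervals valid for every distribution. We consider confidence sequences, which must cover the quantile at all sample sizes simultaneously. For these we show that guaranteed distribution-free coverage is compatible with the asymptotic gain, and we find how far this goes. The observations are independent and identically distributed, and the level $1-\alpha$ exceeds $1/2$.

A subsampling construction turns any interval rule into a confidence sequence valid for every distribution. Suppose that, under the true distribution, the rule eventually covers the quantile, with a small margin and at a prescribed rate. Then the new intervals are eventually the original ones, stretched if necessary to contain a short interval around the sample quantile. For asymptotically linear estimators, under moment, remainder and differentiability conditions, we identify the critical half-width above which no stretching is needed and below which distribution-free coverage is impossible.

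We also obtain the best constants. Measure half-widths in units of $(2n^{-1}\log\log n)^{1/2}$. Consider the median of a symmetric density, or any quantile in one of countably many specified location-scale families. Assume finite Fisher information and a positive density at the quantile. Let $v$ be the information bound and $s^2$ the asymptotic variance of the sample quantile. Order statistics with nonrandom ranks give at best the constant $s$. One distribution-free sequence achieves $v^{1/2}$ in probability and $\max(v^{1/2},s/2)$ almost surely at all of these distributions. Neither constant can be reduced, except on a null set of location or location-scale parameters.

**KEY WORDS:** Confidence sequences; Fisher information; $L$-estimators; Law of the iterated logarithm; Quantiles; Subsampling.

## 1. QUANTILE ESTIMATORS AND CONFIDENCE SEQUENCES

We observe independent variables $X_1,X_2,\ldots$ with common distribution function $F$ and quantile function $Q(u)=\inf\{x:F(x)\ge u\}$. The target is $\xi=Q(p)$, where $0<p<1$. The empirical quantile function is $Q_n(u)=X_{(\lceil nu\rceil)}$, and $Q_n(p)$ is the sample quantile. Both $Q$ and $Q_n$ are taken to be $-\infty$ for $u\le0$ and $+\infty$ for $u>1$. Norms and inner products are those of $L^2(F)$.

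Call $F$ *regular* if it is continuous and $Q$ has a finite positive derivative at $p$. The influence function and asymptotic standard deviation of the sample quantile are then

$$\psi(x)=Q'(p)\,[p-1\{x\le\xi\}],\qquad s=\|\psi\|=[p(1-p)]^{1/2}Q'(p).$$

Sheather and Marron (1990), building on Falk (1984), studied the kernel quantile estimator

$$KQ_p=\int_0^1 Q_n(u)\,h^{-1}K\{(u-p)/h\}\,du .$$

In general its bias forces $h\to0$, and its gain over the sample quantile is of second order. They singled out the median of a symmetric distribution as an exception. There the bias vanishes, so $h$ can be held fixed and the gain can be of first order. With data-based weights one can even reach the Fisher information bound (Takeuchi 1971; Sacks 1975).

Sheather and Marron concluded that the sample quantile is often a sensible choice, partly because of the distribution-free intervals that accompany it. That argument seems strongest where the gains are largest, since an interval centred at a heavily smoothed estimator can fail completely under slight asymmetry. We ask whether such gains can be kept without giving up coverage at any distribution.

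For a single sample size there is little room. The one-sided sign test is uniformly most powerful (Lehmann and Romano 2005, Section 3.8). The scope for shortening two-sided intervals at a favoured model is also limited (Pratt 1961; Armstrong and Kolesár 2021). The answer is different when coverage is required at all sample sizes at once.

An *interval rule* is a sequence of closed intervals $C_n=C_n(X_1,\ldots,X_n)$, possibly empty or unbounded, with measurable endpoints. Write $|C_n|$ for the length. Fix $0<\alpha<1/2$. The rule is a *distribution-free confidence sequence* if

$$P_F(\xi\in C_n\text{ for all }n\ge1)\ge1-\alpha\tag{1.1}$$

for every distribution function $F$. Put

$$L_n=\log\log\max(n,16),\qquad \lambda_n=(2L_n/n)^{1/2}.$$

Darling and Robbins (1967) introduced such sequences for the median. Howard and Ramdas (2022) constructed them for every $p$, with half-widths asymptotically as close as desired to $s\lambda_n$. They also showed that this constant cannot be improved when the endpoints are order statistics with nonrandom ranks. Asymptotic confidence sequences (Robbins and Siegmund 1970; Waudby-Smith et al. 2024) can be centred at other estimators, but they do not give the guarantee (1.1).

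Lower bounds of order $\lambda_n$ go back to Farrell (1964). Duchi and Haque (2024) gave bounds for nonrandom half-widths, sharp up to a constant factor. In a reinforcement learning problem, Cheng and Zhang (2026) gave bounds on realized lengths which hold for almost every parameter value.

Section 2 shows how to give any interval rule the guarantee (1.1). Section 3 determines which intervals centred at an estimator can be left eventually unchanged. Section 4 finds the best attainable widths. Proofs are in the Appendix.

## 2. MAKING AN INTERVAL RULE DISTRIBUTION-FREE

For $k\ge0$, *epoch* $k$ is the set of sample sizes $2^k\le n<2^{k+1}$. Let $O_n(a)=[Q_n(p-a),Q_n(p+a)]$. For every $F$ and $a>0$,

$$P_F\{\xi\notin O_n(a)\text{ for some }n\text{ in epoch }k\}\le2\exp(-2^ka^2).\tag{2.1}$$

In epoch $k$ we use a wide interval $W_n=O_n(w_k)$ and a short interval $B_n=O_n(b_k)$, where

$$w_k^2=2^{-k}\log\{4(k+1)(k+2)/\alpha\},\qquad b_k^2=2^{-k}\{\log(k+2)\}^{1/2}.$$

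By (2.1), the wide intervals all cover $\xi$ with probability at least $1-\alpha/2$. The short intervals fail in epoch $k$ with probability at most

$$d_k=2\exp[-\{\log(k+2)\}^{1/2}].$$

These bounds are not summable, but $d_k\log k\to0$. For regular $F$, the length of $B_n$ is $o(\lambda_n)$ almost surely (Lemma 1 below).

Given an interval rule $D_n$, let $D_n^*$ be the smallest closed interval containing $D_n\cup B_n$. Put $\eta_n=n^{-1/2}/\log n$ for $n\ge2$.

*Theorem 1.* Let $D_n$ be any interval rule, and let $\rho_m\to0$ be positive numbers. There is a distribution-free confidence sequence $C_n$ with the following property. If, for some $m_0\ge2$, $F$ satisfies

$$P_F\{[Q(p-\eta_n),Q(p+\eta_n)]\not\subset D_n\text{ for some }n\ge m\}\le\rho_m\quad\text{for all }m\ge m_0,\tag{2.2}$$

then almost surely $C_n=D_n^*$ for all large $n$. For fixed $m_0$, the probability that $C_n\ne D_n^*$ for some $n\ge N$ tends to zero as $N\to\infty$, uniformly over all $F$ satisfying (2.2).

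The construction is as follows. Put $\varepsilon_r=\alpha2^{-r}/10$ and $m_k=\lfloor2^k/k^4\rfloor$ for $r,k\ge1$. Choose integers $16\le k_1<k_2<\cdots$ so large that, for each $r$,

$$\rho_{2^{k_r}}\le\varepsilon_r,\qquad \sum_{k\ge k_r}e^{-2k^4\varepsilon_r^2}\le\varepsilon_r,\qquad \sup_{l\ge k_r}\ \sum_{k\ge l:\ m_k<2^{l+1}}d_k\le\varepsilon_r.\tag{2.3}$$

The last requirement can be met because the sum has $O(\log l)$ terms, each at most $d_l$.

In the epochs before $k_1$, report $C_n=W_n$. At the start of an epoch $k$ with $k_r\le k<k_{r+1}$, proceed in three steps.

1. From the first $2^k$ observations form $k^4$ consecutive disjoint blocks of length $m_k$.
2. Call a block *faulty* if, for some $j$ with $2^{k_r}\le j\le m_k$, the interval $D_j$ computed from its first $j$ observations does not contain $W_{2^k}$. If this range of $j$ is empty, no block is faulty.
3. If at most $2\varepsilon_rk^4$ blocks are faulty, report $C_n=D_n^*$ throughout the epoch. Otherwise report $C_n=W_n$.

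The factor $\log\log n$ in the classical width pays for protection over about $\log n$ epochs. Subsampling checks the actual coverage of $D_n$ at all but the latest $O(\log\log n)$ of the relevant epochs. Only these latest epochs need protection from order statistics, and $B_n$ is long enough to provide it.

Several ingredients are familiar. Geometric epochs are standard for confidence sequences. Calibration of coverage by resampling appears in Loh (1987), and general subsampling inference in Politis and Romano (1994). Pratt's (1961) interval is also formed by stretching a short interval, in his case to reach a favoured parameter value.

The construction is not special to quantiles. Let $\theta(F)$ be a real parameter on any class of distributions for which intervals satisfying (2.1) are available. One example is the mean of a variable in $[0,1]$, with $O_n(a)=\bar X_n\pm a$. The construction has coverage at least $1-\alpha$ on that class. Moreover, almost surely $C_n=D_n^*$ eventually, provided that $|W_n|=o(n^{-1/2}\log n)$ almost surely and (2.2) holds with the margin interval $\theta\pm\eta_n$.

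## 3. ASYMPTOTIC PROPERTIES OF INTERVALS CENTRED AT AN ESTIMATOR

Say that an estimator $T_n$ is *linear at $F$*, with influence function $\phi$, if

$$T_n=\xi+n^{-1}\sum_{i=1}^n\phi(X_i)+R_n,$$

where $E\phi(X_1)=0$, $E\exp\{t|\phi(X_1)|\}<\infty$ for some $t>0$, and, for every $\varepsilon>0$,

$$P_F(|R_n|>\varepsilon\lambda_n\text{ for some }n\ge m)=o(1/\log m).\tag{3.1}$$

Nothing is assumed about $T_n$ at other distributions, where it may be inconsistent. The following form of Bahadur's (1966) representation supplies examples.

*Lemma 1.* Let $F$ be regular, and let $\nu$ be a finite signed measure with compact support in $(0,1)$ and $\int Q\,d\nu=\xi$. Suppose that either the support is finite and $Q$ is differentiable at each of its points, or $Q$ is continuously differentiable near the support. Then $\int Q_n\,d\nu$ is linear at $F$, with

$$\phi(x)=\int Q'(u)\,[u-1\{F(x)\le u\}]\,d\nu(u).$$

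In particular, $Q_n(p)$ is linear with influence function $\psi$. Also, $|B_n|=o(\lambda_n)$ almost surely.

*Theorem 2.* Let $T_n$ be an estimator and let $c>0$. For each regular $F$ at which $T_n$ is linear, put

$$c_0(F)=\max\{\|\phi\|,\ \|\phi-\psi\|\}.$$

(i) There is a distribution-free confidence sequence which, under every such $F$ with $c_0(F)<c$, almost surely equals $[T_n-c\lambda_n,T_n+c\lambda_n]$ for all large $n$.

(ii) If $c_0(F)>c$, then every distribution-free confidence sequence satisfies

$$P_F\{C_n\subset[T_n-c\lambda_n,T_n+c\lambda_n]\text{ for all large }n\}\le\alpha.$$

The requirement $c\ge\|\phi\|$ is already needed for coverage at $F$ alone. The whole price of coverage at all other distributions is therefore the requirement involving $\|\phi-\psi\|$. If $\phi$ is orthogonal to $\psi-\phi$, as is usual for an efficient estimator, then $\|\phi-\psi\|^2=s^2-\|\phi\|^2$. In that case there is no price exactly when the efficiency of the sample quantile relative to $T_n$ is at least $1/2$.

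Consider $KQ_{0.5}$, with $K$ a symmetric density on $[-1,1]$ having distribution function $K^{(-1)}$. Let $F$ be regular and symmetric, with $Q''$ continuous near $1/2$. Lemma 1 applies for every small fixed $h$. The covariance of the indicators at levels $1/2+x$ and $1/2+y$ is $1/4-|x-y|/2-xy$. Hence, as $h\to0$,

$$\|\phi\|^2=s^2\Big\{1-8h\int uK(u)K^{(-1)}(u)\,du+o(h)\Big\},\qquad\|\phi-\psi\|^2=O(h).$$

The integral is positive, so $c_0(F)=\|\phi\|<s$ for small fixed $h$. The entire variance reduction of the kernel estimator is thus available with distribution-free coverage.

Theorem 2 leaves open the case $c=c_0(F)$. For the normal model, Theorem 1 is precise enough to settle much finer boundaries.

*Corollary 1.* Let $p=1/2$, and let $g_n\sim(2L_n)^{1/2}$ be positive and nondecreasing. Let $\bar X_n$ and $S_n$ be the sample mean and standard deviation. There is a distribution-free confidence sequence for the median which, under every normal distribution, almost surely equals $\bar X_n\pm g_nS_nn^{-1/2}$ for all large $n$, if and only if

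$$\sum_n n^{-1}g_n\exp(-g_n^2/2)<\infty.\tag{3.2}$$

This is Kolmogorov's integral test. It would be necessary even if coverage were required only at normal distributions.

## 4. THE BEST ATTAINABLE WIDTH

Theorem 1 gives valid intervals even when it is applied to a poor rule. We may therefore apply it to countably many estimators and constants, and intersect the results. No bandwidth, weight function or variance has to be estimated.

*Theorem 3.* Let $\mathcal T$ be a countable family of estimators containing the sample quantile. For regular $F$, let $\sigma$ be the infimum of $\|\phi\|$ over the members of $\mathcal T$ that are linear at $F$. There is one distribution-free confidence sequence such that, for every regular $F$ and every $\varepsilon>0$,

$$P_F\{C_n\subset[\xi-(\sigma+\varepsilon)\lambda_n,\ \xi+(\sigma+\varepsilon)\lambda_n]\}\to1\tag{4.1}$$

and

$$\limsup_{n\to\infty}\frac{|C_n|}{2\lambda_n}\le\max(\sigma,s/2)\quad\text{almost surely}.\tag{4.2}$$

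Since $\sigma\le s$, this sequence loses nothing to first order at any regular distribution. The term $s/2$ comes from the rare times at which the sample quantile lies outside the interval around the better estimator. The next theorem shows that both terms in (4.2) are needed.

*Theorem 4.* (i) For every distribution-free confidence sequence and every regular $F$,

$$P_F\{\limsup_n|C_n|/(2\lambda_n)\ge s/2\}\ge1-2\alpha.$$

(ii) Let $f_t(x)$, for $t$ in an open interval, be jointly measurable densities such that $f_t$ has $p$th quantile $t$. Suppose that $r_t(x)=f_t(x)^{1/2}$ is locally absolutely continuous in $t$ for each $x$, and that $I(t)=4\int\{\partial r_t(x)/\partial t\}^2dx$ is locally integrable. Let $C_n$ satisfy (1.1) on this family. Then, for almost every $t$ and every $c>0$ with $c^2I(t)<1$,

$$\limsup_nP_t(|C_n|>2c\lambda_n)\ge1-2\alpha.$$

For such $t$ it follows that $\limsup_n|C_n|/(2\lambda_n)\ge I(t)^{-1/2}$ with probability at least $1-2\alpha$.

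At any prescribed regular $F$, we can obtain $\sigma=0$ by placing the constant estimator $T_n\equiv\xi$ in $\mathcal T$. Thus the constant in (i) is sharp at each regular $F$, and the exceptional set in (ii) cannot be removed. The proof of (ii) integrates over the parameter, in the manner of Le Cam's (1953) treatment of superefficiency.

We apply these theorems to two kinds of model.

(a) *Symmetry.* Here $p=1/2$, and $F$ has any symmetric density $f$ which is positive at its centre, with $f^{1/2}$ locally absolutely continuous and $I=4\int\{(f^{1/2})'\}^2<\infty$. Put $v=1/I$.

(b) *Location and scale.* Here $F$ has density $\tau^{-1}f_0\{(x-\mu)/\tau\}$, with $f_0$ taken from a specified countable list. Each $f_0$ is positive at its $p$th quantile $z_p$, has a locally absolutely continuous square root, and satisfies $\int(1+x^2)\{(f_0^{1/2})'\}^2<\infty$. Let $I_0$ be the information matrix at $(\mu,\tau)=(0,1)$. Put $v=\tau^2a^TI_0^{-1}a$, where $a=(1,z_p)^T$.

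*Corollary 2.* One distribution-free confidence sequence satisfies (4.1) and (4.2), with $v^{1/2}$ in place of $\sigma$, at every distribution in (b) and, if $p=1/2$, at every distribution in (a).

Conversely, take any distribution-free confidence sequence. For almost every shift of each density in (a), and almost every $(\mu,\tau)$ in each family in (b),

$$\limsup_nP(|C_n|>2c\lambda_n)\ge1-2\alpha\quad\text{for all }0<c<v^{1/2},$$

and

$$P\{\limsup_n|C_n|/(2\lambda_n)\ge\max(v^{1/2},s/2)\}\ge1-2\alpha.$$

In these models, therefore, the information bound is always attainable in probability. It is attainable almost surely if and only if the efficiency $v/s^2$ of the sample quantile is at least $1/4$. Table 1 gives the width ratios for two of the distributions in Sheather and Marron's simulation study.

**Table 1** *The ratio $v^{1/2}/s$ when location and scale are unknown. The almost sure ratio is the larger of the entry and 0.5.*

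| $p$ | 0.5 | 0.75 | 0.9 | 0.95 | 0.99 |
|---|---|---|---|---|---|
| Normal | 0.80 | 0.81 | 0.79 | 0.73 | 0.52 |
| Double exponential | 1.00 | 0.70 | 0.63 | 0.58 | 0.41 |

The coverage guarantee holds from the first observation, but the statements about width are asymptotic. The constants in Section 2 were chosen to keep the proof simple, and with them the gains may appear only in extremely large samples. We make no claim about widths at moderate sample sizes.

## APPENDIX

Write $X_i=Q(U_i)$, with $U_i$ independent and uniform on $(0,1)$. Let $G_n$ be the empirical distribution function of the $U_i$. Then $Q_n(u)=Q\{G_n^{-1}(u)\}$ for $0<u\le1$, and $U_i=F(X_i)$ when $F$ is continuous.

If $|G_n(p)-p|<a$, then $\xi\in O_n(a)$. The maximal form of Hoeffding's (1963) inequality states that

$$P\{\max_{n\le N}n|G_n(p)-p|\ge x\}\le2\exp(-2x^2/N).$$

Taking $N=2^{k+1}$ and $x=2^ka$ gives (2.1).

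**Proof of Theorem 1.** We first prove coverage. Fix any $F$, and let $\Omega$ be the event that $\xi\in W_n$ for all $n$. Then $P(\Omega^c)\le\alpha/2$. Fix $r$ and put

$$\beta(m)=P_F(\xi\notin D_j\text{ for some }j\text{ with }2^{k_r}\le j\le m).$$

Let $l$ be the least $k\ge k_r$ with $\beta(2^{k+1}-1)>3\varepsilon_r$, and let $l=\infty$ if there is none. This index depends on $F$ but is not random.

On $\Omega$, an error at time $n$ requires that the check in step 3 was passed, that $\xi\notin D_n$, and that $\xi\notin B_n$. Divide the epochs $k_r\le k<k_{r+1}$ into three groups.

* For the epochs with $k<l$, the probability that some $D_n$ misses $\xi$ is at most $3\varepsilon_r$, by the definition of $l$.
* For those with $k\ge l$ and $m_k<2^{l+1}$, the probability that some $B_n$ misses $\xi$ is at most $\varepsilon_r$, by (2.3).
* In each remaining epoch, $\beta(m_k)>3\varepsilon_r$. Each block independently has probability $\beta(m_k)$ of producing an interval $D_j$, with $2^{k_r}\le j\le m_k$, that misses $\xi$. On $\Omega$ every such block is faulty. By Hoeffding's inequality, the probability that $\Omega$ occurs and the check is passed is at most $\exp(-2k^4\varepsilon_r^2)$. These bounds sum to at most $\varepsilon_r$.

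The total error probability is therefore at most $\alpha/2+5\sum_r\varepsilon_r=\alpha$.

Now suppose that (2.2) holds. At $n=2^k$, with $k$ large, apply Hoeffding's inequality to $G_n(p-2w_k)$ and $G_n(p+2w_k)$. It shows that

$$W_{2^k}\subset[Q(p-2w_k),Q(p+2w_k)]\tag{A.1}$$

except with probability at most $2\exp(-2^{k+1}w_k^2)$. Also, for large $k$ and $2\le j\le m_k$,

$$2w_k\le k2^{-k/2}\le\eta_{m_k}\le\eta_j.$$

Call a block *bad* if its $D_j$ fails to contain $[Q(p-\eta_j),Q(p+\eta_j)]$ for some $j$ with $2^{k_r}\le j\le m_k$. Under (A.1), every faulty block is bad. Blocks are bad independently. Once $2^{k_r}\ge m_0$, each is bad with probability at most $\rho_{2^{k_r}}\le\varepsilon_r$. So for large $k$ the check fails with probability at most

$$2\exp(-2^{k+1}w_k^2)+\exp(-2k^4\varepsilon_r^2).$$

These bounds do not depend on $F$, and they are summable over $k$ by (2.3). This proves both remaining assertions.

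For the general parameter discussed after the theorem, the coverage proof is unchanged. By (2.1) and the Borel–Cantelli lemma, $\theta\in W_{2^k}$ for all large $k$. The length assumption then gives $W_{2^k}\subset[\theta-\eta_{m_k},\theta+\eta_{m_k}]$ eventually, and this replaces (A.1). ∎

**Proof of Lemma 1.** Put $\Delta_n=\sup_u|G_n(u)-u|$. The inequality $P(\Delta_n>x)\le2e^{-2nx^2}$ (Massart 1990) gives $E\exp(n\Delta_n^2)\le3$. Since $n\Delta_n$ is a nonnegative submartingale, Doob's inequality yields

$$P(\max_{n\le N}n\Delta_n\ge x)\le3\exp(-x^2/N).$$

Hence the probability that $\Delta_n>3\lambda_n$ somewhere in epoch $k$ is $O(k^{-9/2})$.

Next apply Bernstein's inequality to the intervals with endpoints in $\{0,1/n,\ldots,1\}$, and use monotonicity. Except with probability $O(n^{-2})$, every interval of length $y$ in $[0,1]$ has empirical mass within

$$C\{(y\,n^{-1}\log n)^{1/2}+n^{-1}\log n\}$$

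of $y$, where $C$ is an absolute constant.

Outside an event of probability $o(1/\log m)$, this bound and $\Delta_n\le3\lambda_n$ both hold for all $n\ge m$. Almost surely $|G_n\{G_n^{-1}(u)\}-u|\le1/n$, so $G_n^{-1}(u)-u=O(\lambda_n)$. Applying the interval bound between $u$ and $G_n^{-1}(u)$ gives

$$G_n^{-1}(u)-u=u-G_n(u)+O(n^{-2/3}),\tag{A.2}$$

uniformly in $u$ and with nonrandom constants.

Under either hypothesis, $Q(u+y)-Q(u)=yQ'(u)+o(y)$ uniformly on the support of $\nu$, and $Q'$ is bounded there. Substituting (A.2) and integrating proves (3.1), with $\phi$ bounded.

Finally, (A.2) and the interval bound give $G_n^{-1}(p\pm b_k)=G_n^{-1}(p)\pm b_k+O(n^{-2/3})$ in epoch $k$. Since $b_k=o(\lambda_n)$, differentiability of $Q$ at $p$ gives $|B_n|=o(\lambda_n)$. ∎

We need two further lemmas. The first is the upper half of the law of the iterated logarithm, with a rate.

*Lemma 2.* Let $T_n$ be linear at a regular $F$, and let $c>\|\phi\|$. Then $D_n=[T_n-c\lambda_n,T_n+c\lambda_n]$ satisfies (2.2) with $\rho_m=1/L_m$, for some $m_0$.

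**Proof.** Choose $0<c_1<c$, $v_1>\|\phi\|^2$ and $\theta>1$ such that $c_1^2/(v_1\theta)=1+\kappa$ with $\kappa>0$. For small $|t|$ we have $Ee^{t\phi(X_1)}\le e^{v_1t^2/2}$. Put $x_j=c_1(2\theta^j\log\log\theta^j)^{1/2}$. Doob's inequality, with $t=\pm x_j/(v_1\theta^{j+1})$, gives for large $j$

$$P\Big\{\max_{n\le\theta^{j+1}}\Big|\sum_{i\le n}\phi(X_i)\Big|>x_j\Big\}\le2\exp\Big(-\frac{x_j^2}{2v_1\theta^{j+1}}\Big)=O(j^{-1-\kappa}).$$

So the probability that $|n^{-1}\sum_{i\le n}\phi(X_i)|>c_1\lambda_n$ for some $n\ge m$ is $O\{(\log m)^{-\kappa}\}$. Combine this with (3.1) and $Q(p\pm\eta_n)-\xi=o(\lambda_n)$. ∎

The second lemma says that behaviour typical of slightly tilted distributions occurs infinitely often under $F$ itself.

*Lemma 3.* Let $F$ be regular. Let $g$ have mean zero, a finite exponential moment, and $\|g\|<1$. Define $d\tilde F_n\propto e^{\lambda_ng}dF$ for large $n$. Let $\tilde\xi_n$ be its $p$th quantile, and let $\tilde P_n$ denote sampling from it.

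(a) We have $\tilde\xi_n=\xi+\lambda_n\langle g,\psi\rangle+o(\lambda_n)$. If $T_n$ is linear at $F$, then $(T_n-\xi)/\lambda_n\to\langle g,\phi\rangle$ in $\tilde P_n$-probability.

(b) If $E_n$ is determined by $X_1,\ldots,X_n$ and $\liminf\tilde P_n(E_n)\ge\pi_0$, then $P_F(E_n\text{ infinitely often})\ge\pi_0$.

**Proof.** Under $\tilde P_n$, the log likelihood ratio of $\tilde F_n$ to $F$ for $n$ observations has mean $\{\|g\|^2+o(1)\}L_n$ and variance $O(L_n)$. Fix $\gamma$ with $\|g\|^2<\gamma<1$. By Chebyshev's inequality, uniformly over events $E$ determined by $n$ observations,

$$P_F(E)\ge(\log n)^{-\gamma}\{\tilde P_n(E)-o(1)\}.\tag{A.3}$$

(a) Uniformly in $x$, $\tilde F_n(x)=F(x)+\lambda_nE[g(X_1)1\{X_1\le x\}]+O(\lambda_n^2)$. Regularity implies that $F'(\xi)=1/Q'(p)$. Hence, for fixed $y$,

$$\tilde F_n(\xi+y\lambda_n)=p+\lambda_n(y-\langle g,\psi\rangle)/Q'(p)+o(\lambda_n),$$

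which gives the expansion of $\tilde\xi_n$. Under $\tilde F_n$, the function $\phi$ has mean $\lambda_n\langle g,\phi\rangle+O(\lambda_n^2)$ and bounded variance. By (3.1) and (A.3), $R_n/\lambda_n\to0$ in $\tilde P_n$-probability. The claim about $T_n$ follows.

(b) Choose $\zeta>1$ with $\zeta\gamma<1$, and put $n_j=\lceil\exp(j^\zeta)\rceil$. On the first $n_{j-1}$ observations, the Kullback–Leibler divergence of $\tilde P_{n_j}$ from $P_F$ is $O(n_{j-1}\lambda_{n_j}^2)=o(1)$. The total variation distance therefore tends to zero as well.

Fix $j_0$, and put $H_j=\bigcup_{i=j_0}^jE_{n_i}$ and $H=\bigcup_jH_j$. Suppose that $P_F(H)<\pi_0$. Then

$$\liminf_j\tilde P_{n_j}(E_{n_j}\setminus H_{j-1})\ge\pi_0-P_F(H)>0.$$

By (A.3), $P_F(E_{n_j}\setminus H_{j-1})$ is eventually at least a positive multiple of $j^{-\zeta\gamma}$. This is impossible, because the events are disjoint and $\sum j^{-\zeta\gamma}=\infty$. So $P_F(H)\ge\pi_0$. Now let $j_0\to\infty$. ∎

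**Proof of Theorem 2.** Put $D_n=[T_n-c\lambda_n,T_n+c\lambda_n]$.

(i) Apply Theorem 1 with $\rho_m=1/L_m$. If $c_0(F)<c$, Lemma 2 shows that $C_n=D_n^*$ eventually. By Lemma 1 and the law of the iterated logarithm,

$$\limsup_n|T_n-Q_n(p)|/\lambda_n=\|\phi-\psi\|<c\quad\text{almost surely}.$$

Since $Q_n(p)\in B_n$ and $|B_n|=o(\lambda_n)$, eventually $B_n\subset D_n$, and then $D_n^*=D_n$.

(ii) If $c<\|\phi\|$, then almost surely $\xi\notin D_n$ infinitely often. The event in (ii) then implies a failure of coverage, so it has probability at most $\alpha$.

If $c<\|\phi-\psi\|$, choose $t<1$ with $t\|\phi-\psi\|>c$, and take $g=t(\phi-\psi)/\|\phi-\psi\|$. Lemma 3(a) gives $\tilde P_n(\tilde\xi_n\in D_n)\to0$, whereas (1.1) gives $\tilde P_n(\tilde\xi_n\in C_n)\ge1-\alpha$. Apply Lemma 3(b) to $E_n=\{C_n\not\subset D_n\}$. ∎

**Proof of Corollary 1.** Let $D_n$ be the stated interval, with $D_1$ arbitrary. Its coverage properties, including the left side of (2.2), are the same at every normal distribution. So take $F$ standard normal.

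We use the following result (Feller 1946). For nondecreasing $g_n\to\infty$, the event that $n^{1/2}|\bar X_n|>g_n$ infinitely often has probability zero if (3.2) holds, and probability one otherwise. The sequences $g_n\pm1/g_n$ are eventually nondecreasing, and their series converge or diverge together with (3.2). Moreover, $g_n(S_n-1)=o(1/g_n)$ almost surely, and $n^{1/2}Q(1/2\pm\eta_n)=o(1/g_n)$.

If the series diverges, it follows that almost surely $\xi\notin D_n$ infinitely often. No confidence sequence can then agree with $D_n$ eventually.

If the series converges, the left side of (2.2) tends to zero. Add $1/m$ to it and use the result as $\rho_m$ in Theorem 1. For the mean, $\|\phi-\psi\|^2=\pi/2-1<1$. As in Theorem 2(i), eventually $B_n\subset D_n$, and so $C_n=D_n$. ∎

**Proof of Theorem 3.** Enumerate the pairs $(T,c)$ with $T\in\mathcal T$ and $c$ a positive rational. To the $i$th rule $T_n\pm c\lambda_n$ apply Theorem 1, with error probability $\alpha2^{-i}$ and $\rho_m=1/L_m$. The interval $B_n$ is the same for all $i$. The intersection $C_n$ of the resulting intervals satisfies (1.1).

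Fix a regular $F$ and $\varepsilon>0$. Choose $T\in\mathcal T$, linear at $F$, and rationals $c,c'$ with

$$\|\phi\|<c<\sigma+\varepsilon,\qquad s<c'<s+\varepsilon.$$

Let $D_n$ be $T_n\pm c\lambda_n$, and let $D_n'$ be $Q_n(p)\pm c'\lambda_n$. Eventually $B_n\subset D_n'$. So, by Theorem 1 and Lemma 2, almost surely

$$C_n\subset D_n^*\cap D_n'\quad\text{for all large }n.$$

Both $T_n-\xi$ and $Q_n(p)-\xi$ are $o_P(\lambda_n)$, and $|B_n|=o(\lambda_n)$. This proves (4.1).

For (4.2) there are two cases. If $Q_n(p)\in D_n$, then $|D_n^*|\le2c\lambda_n+|B_n|$. Otherwise $Q_n(p)$ lies on one side of $D_n$, say the right. The upper endpoint of $D_n^*$ is then at most $Q_n(p)+|B_n|$, while the lower endpoint of $D_n'$ is $Q_n(p)-c'\lambda_n$. Thus eventually

$$|C_n|\le\max(2c,c')\lambda_n+|B_n|.$$

Let $\varepsilon\to0$ along a sequence. ∎

**Proof of Theorem 4.** (i) Apply Lemma 3 with $g=t\psi/s$, where $0<t<1$, and $E_n=\{\tilde\xi_n\in C_n\}$. With probability at least $1-\alpha$, the point $\tilde\xi_n=\xi+\{ts+o(1)\}\lambda_n$ lies in $C_n$ infinitely often. With probability at least $1-\alpha$, $\xi$ lies in every $C_n$. Hence $\limsup|C_n|/\lambda_n\ge ts$ with probability at least $1-2\alpha$. Let $t\uparrow1$.

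(ii) Suppose that the first assertion fails on a set of positive measure. Then there are constants $0<c<c'$, $0<\gamma<1$ and $\varepsilon>0$, and a compact set $A$ of positive measure, such that for $t\in A$

$$c'^2I(t)<\gamma,\qquad\liminf_nP_t(|C_n|\le2c\lambda_n)\ge2\alpha+\varepsilon.\tag{A.4}$$

Let $\Theta$ be a compact parameter interval containing $A$ in its interior.

*Choice of sample sizes.* Put

$$M_t(x)=\sup_{t'\in\Theta,\ t'\ne t}\frac{|r_{t'}(x)-r_t(x)|}{|t'-t|},\qquad Y_i=\frac{M_t(X_i)}{r_t(X_i)}.$$

The Hardy–Littlewood maximal operator is bounded on $L^2$. Applying it in the variable $t$ gives

$$\int_\Theta E_tY_1^2\,dt\le\int_\Theta\int M_t(x)^2\,dx\,dt\le C\int_\Theta I(t)\,dt<\infty.$$

The numbers $y_l=2^l\int_\Theta P_t(Y_1^2>2^l)\,dt$ are therefore summable.

Fix $\zeta>1$ with $\zeta\gamma<1$. For large $j$, let the integer $l_j$ minimize $y_l$ over $(2j)^\zeta\le l\le(2j+1)^\zeta$. Then $y_{l_j}=O(j^{1-\zeta})$. Let $n_j$ be the least $n$ with $c'^2\lambda_n^2\le2^{-l_j-2}$, and put $\delta_j=c'\lambda_{n_j}$. Then $n_j$ has exact order $2^{l_j}\log l_j$, and $l_j-l_{j-1}$ is at least a positive multiple of $j^{\zeta-1}$. Consequently

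$$L_{n_j}=\zeta\log j+O(1),\qquad n_{j-1}\delta_j^2\to0,\qquad\int_\Theta P_t\Big(\max_{i\le n_j}\delta_jY_i>\tfrac12\Big)dt=O(y_{l_j}\log l_j)\to0.\tag{A.5}$$

*Likelihood ratios.* For almost every $t$ we have $M_t\in L^2(dx)$. By Fubini's theorem and dominated convergence, $(r_{t+\delta}-r_t)/\delta\to\dot r_t$ in $L^2(dx)$ for almost every $t$, where $\dot r_t=\partial r_t/\partial t$. This derivative vanishes wherever it exists and $r_t=0$.

Fix such a $t\in A$ and either sign. Put $V_i=r_{t\pm\delta_j}(X_i)/r_t(X_i)-1$. Then $|V_i|\le\delta_jY_i$, and

$$E_tV_i=-\tfrac12\int(r_{t\pm\delta_j}-r_t)^2\,dx=-\delta_j^2\{I(t)/8+o(1)\}.$$

Since $n_j\delta_j^2=2c'^2L_{n_j}\to\infty$, the following limits hold in $P_t$-probability, with sums over $i\le n_j$:

$$\frac{\sum V_i}{n_j\delta_j^2}\to-\frac{I(t)}8,\qquad\frac{\sum V_i^2}{n_j\delta_j^2}\to\frac{I(t)}4,\qquad\frac1{n_j}\sum Y_i^2\min(\delta_jY_i,1)\to0.$$

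The first follows from Chebyshev's inequality. The second follows from the $L^2$ convergence above and the law of large numbers. The third follows from dominated convergence.

For $|x|\le1/2$ we have $\log(1+x)\ge x-x^2/2-|x|^3$. So, on the event that $\max_i\delta_jY_i\le1/2$, the log likelihood ratio of $t\pm\delta_j$ to $t$ satisfies

$$\Lambda_j^\pm=2\sum\log(1+V_i)\ge-\{c'^2I(t)+o_P(1)\}L_{n_j}.$$

By (A.4), (A.5) and bounded convergence,

$$\int_AP_t(\Lambda_j^\pm<-\gamma L_{n_j})\,dt\to0.\tag{A.6}$$

*Counting errors.* Let $N(\theta)$ be the first $n$ with $\theta\notin C_n$, and put $\pi_j(\theta)=P_\theta\{n_{j-1}<N(\theta)\le n_j\}$. Coverage implies that $\sum_j\pi_j(\theta)\le\alpha$.

On $n_{j-1}$ observations, the squared Hellinger distance between $P_t$ and $P_{t\pm\delta_j}$ is $O(n_{j-1}\delta_j^2)=o(1)$, for almost every $t$. Hence

$$P_t\{N(t\pm\delta_j)\le n_{j-1}\}\le\alpha+o(1).$$

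If $|C_{n_j}|\le2c\lambda_{n_j}$, at least one of the points $t\pm\delta_j$ lies outside $C_{n_j}$. So (A.4), (A.6) and Fatou's lemma give

$$\liminf_j\sum_\pm\int_AP_t\{n_{j-1}<N(t\pm\delta_j)\le n_j,\ \Lambda_j^\pm\ge-\gamma L_{n_j}\}\,dt\ge\varepsilon|A|.$$

By a change of measure, each integrand is at most $e^{\gamma L_{n_j}}\pi_j(t\pm\delta_j)$. Thus $\int_\Theta\pi_j(\theta)\,d\theta$ is eventually at least a positive multiple of $j^{-\zeta\gamma}$. This contradicts $\sum_j\pi_j\le\alpha$.

For the last assertion, the probability that $|C_n|>2c\lambda_n$ infinitely often is at least $\limsup_nP_t(|C_n|>2c\lambda_n)$. Let $c\uparrow I(t)^{-1/2}$. ∎

**Proof of Corollary 2.** For attainment we use optimal combinations of finitely many sample quantiles, an idea that goes back to Ogawa (1951).

Consider a family in (b), and let $Q_0$ be the quantile function of $f_0$. Define the score on $(0,1)$ by

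$$J(u)=-\big(f_0'(z),\ f_0(z)+zf_0'(z)\big)^T/f_0(z),\qquad z=Q_0(u).$$

The functions $f_0(z)$ and $zf_0(z)$ have integrable derivatives, by the Cauchy–Schwarz inequality. They therefore have limits at $\pm\infty$, and these limits are zero because $f_0$ is integrable. Hence

$$\int_0^uJ=-f_0(z)(1,z)^T,\qquad\int_0^1J=0,\qquad\int_0^1JJ^T=I_0.$$

The first identity also shows that $I_0$ is nonsingular.

The set of $u$ with $f_0\{Q_0(u)\}>0$ is open and has full measure, and on it $Q_0'=1/f_0(Q_0)$. Choose a finite grid of rational points $u_i$ in this set, and put $x_i=Q_0(u_i)$. Let $\bar J$ be obtained by averaging $J$ over each cell of the grid. As the mesh tends to zero, $\bar I=\int\bar J\bar J^T\to I_0$.

For a fine grid put $\chi=a^T\bar I^{-1}\bar J$. Let $\omega_i$ be $f_0(x_i)$ times the jump of $\chi$ at $u_i$. Summation by parts gives

$$\sum_i\omega_i(1,x_i)^T=\int_0^1\chi J=a.$$

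So $\sum\omega_iQ(u_i)=\xi$ throughout the family. By Lemma 1, $\sum\omega_iQ_n(u_i)$ is linear at each member. Its influence function is $\tau\chi\{F(x)\}$, since as functions of $F(x)$ both are step functions with mean zero and the same jumps. Its squared norm is $\tau^2a^T\bar I^{-1}a$, which tends to $v$. Include in $\mathcal T$ one sequence of such estimators for each listed family.

If $p=1/2$, also include every finite combination $\sum\omega_iQ_n(u_i)$ whose levels and weights are rational and symmetric about $1/2$, and whose weights sum to one. For a density in (a), repeat the preceding argument with only the first coordinate of $J$, with $a=1$, and with symmetric grids. This gives symmetric weights summing to one, with squared norms tending to $1/I$. On each grid the weights can be approximated by rational weights with the same two properties. Symmetry preserves the identity $\sum\omega_iQ(u_i)=\xi$.

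Add the sample quantile to $\mathcal T$. The family is countable, and $\sigma\le v^{1/2}$ at every distribution in (a) and (b). Theorem 3 now gives attainment.

For the converse in (a), apply Theorem 4(ii) to the shifts of $f$. In (b), apply it along each line in the half-plane $\tau>0$ with direction $I_0^{-1}a/(a^TI_0^{-1}a)$. Along such a line the quantile moves at unit speed and the information is $1/v$. Fubini's theorem gives the conclusion for almost every $(\mu,\tau)$. Where $s/2>v^{1/2}$, the final inequality of the corollary follows instead from Theorem 4(i). ∎
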